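\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\intercal}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\sg}{\mathrm{sg}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\net}{\mathcal{N}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\title{Invex Relaxations for Combinatorial Problems:\\ An Exact Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an invex program, every KKT point is a global minimizer. Invex relaxations were proposed, first for fair sparse regression, as a way to handle combinatorial problems without convexity. We determine their power: a search problem has an exact invex relaxation over a polytope if and only if it lies in $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$. The relaxation can always be taken to be a quadratic program over the unit cube, with polynomially bounded integer coefficients and optimal value $0$, in which every point of value below $1$ yields a solution. Thus minimizing a quadratic program with no spurious KKT points is as hard as finding a KKT point of an arbitrary smooth function. The hardness holds already at inverse-polynomial accuracy in the objective value, so invex quadratic programming has no fully polynomial approximation scheme unless all of CLS is solvable in polynomial time. The main step joins the isolated solutions of an arbitrary CLS instance into one contractible set, every point of which names a solution.
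\end{abstract}

\section{Introduction}

Convex relaxations are a standard source of guarantees for combinatorial problems in machine learning. They have two advantages: the Karush-Kuhn-Tucker (KKT) conditions certify optimality, and an optimum can be computed efficiently. Invexity~\cite{hanson,martin} generalizes convexity while keeping the first advantage. Barik and Honorio~\cite{bh21} introduced invex relaxations for combinatorial problems in their study of sparse regression with a hidden sensitive attribute, and later applied the idea to mixed linear regression~\cite{bh22}. Barik, Sra and Honorio~\cite{bsh} gave first-order methods for invex programs under additional geometric assumptions, and asked whether those assumptions can be relaxed. Two questions underlie this line of work. Which problems have invex relaxations? Does invexity make a program easy to solve?

Without invexity, the complexity of KKT points is well understood. Finding one over a polytope is complete for the class CLS~\cite{dp,fghs21}. This remains true for polynomials of degree five~\cite{br}, for quadratics over a cube~\cite{fghs24}, and for quadratics with coefficients written in unary~\cite{dfi}. These results do not provide invex instances. They also need very high accuracy, since gradient descent finds an $\epsilon$-KKT point in time polynomial in $1/\epsilon$ and the smoothness constant. Table~\ref{tab} compares them with our result.

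\begin{table}[h]
\centering
\caption{\label{tab}CLS-hardness results. Accuracy refers to the KKT conditions in earlier work and to the objective value in this paper.}
\begin{tabular}{llll}
\toprule
Paper & Objective & Invexity promised & Accuracy\\
\midrule
\cite{fghs21} & Arithmetic circuit & No & Inverse-exponential\\
\cite{br} & Degree five & No & Inverse-exponential\\
\cite{fghs24} & Quadratic & No & Exact or inverse-exponential\\
\cite{dfi} & Quadratic, unary & No & Exact or inverse-exponential\\
\textbf{This paper} & \textbf{Quadratic, unary} & \textbf{Yes} & \textbf{Inverse-polynomial}\\
\bottomrule
\end{tabular}
\end{table}

There is a topological reason to expect invex programs to be easier. The mountain pass theorem forces their minimizers to form a connected set (see~\cite{tsh} for the unconstrained case). A CLS instance, however, consists of exponentially many disjoint paths whose endpoints are the solutions. If each path is embedded as a valley, as in Hub\'a\v{c}ek and Yogev~\cite{hy}, then each additional valley brings a local minimum and a saddle. The obstacle disappears when there is only one path, but that case corresponds to the class UEOPL, which is conjectured to be strictly smaller~\cite{fgms}. We remove the obstacle for any number of paths. We add a coordinate that remembers the name of a saddle, and use it to connect the solutions along routes on which some solution is always known.

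\paragraph{Contribution.} Our results are as follows.
\begin{itemize}[noitemsep]
\item \textbf{Exact characterization}: The search problems with invex relaxations are precisely those in CLS. Quadratic programs over a cube, with an explicit invexity kernel, suffice for all of them.
\item \textbf{Hardness at low accuracy}: Invex quadratic programming in dimension $d$ is CLS-complete. This holds even if the error may be a $d^{-\epsilon}$ fraction of the range of the objective, for any fixed $\epsilon>0$.
\item \textbf{Consequences for specific problems}: Simple stochastic games and mixed equilibria of congestion games have invex quadratic relaxations. The Combinatorial Fair LASSO of~\cite{bh21} has no invex relaxation that is exact on all data, unless $\mathrm{NP}=\mathrm{coNP}$.
\end{itemize}

\section{Notation and Problem Definition}

We write $t_+=\max(t,0)$, $t_-=\max(-t,0)$ and $\partial_v f=v^\T\nabla f$. A number is \emph{dyadic} if it is an integer divided by a power of two. The symbol $\poly$ denotes a polynomial in the size of the instance. A direction $v$ is \emph{feasible} at a point $t$ of a polytope $C$ if $t+\epsilon v\in C$ for some $\epsilon>0$. The point $t$ is a \emph{KKT point} of $f$ if $\partial_vf(t)\ge0$ for all feasible $v$. Symbols introduced inside a proof are local to it.

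In a \emph{search problem}, each instance has a nonempty set of solutions. A \emph{reduction} consists of polynomial-time maps that send instances forward and solutions back.

\begin{definition}[End of Potential Line, EOPL]
Boolean circuits describe a directed graph on $\{0,\dots,N-1\}$ with in-degrees and out-degrees at most one. They give the successor and predecessor of each node, if any, and a nonnegative integer potential $P$ that strictly increases along arcs. A source has an outgoing arc only, and a sink has an incoming arc only. Node $0$ is a source. The task is to find a sink or a source other than $0$.
\end{definition}

We say that a problem is in CLS if it reduces to EOPL. The first fact below justifies this terminology.

\begin{fact}[\cite{fghs21,goos}]
EOPL is complete for $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$.
\end{fact}

\begin{fact}[\cite{fghs21,fghs24}]\label{fact:kkt}
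Suppose we are given a nonempty bounded polytope $C$, well-behaved arithmetic circuits for $f$ and $\nabla f$, a Lipschitz constant for both on $C$, and $\epsilon>0$ in binary. Finding $t\in C$ with $\nabla f(t)^\T(t'-t)\ge-\epsilon$ for all $t'\in C$ is in CLS. Finding an exact KKT point of a quadratic on $[0,1]^d$ is also in CLS.
\end{fact}

The first statement is the membership result for approximate KKT points in~\cite[Section 5]{fghs21}, with the tolerance divided by a bound on the diameter of $C$. Well-behaved circuits are the input model of that paper. They include all explicitly given polynomials of fixed degree.

\section{Optimization Problems and Invexity}

In this section, we define invex relaxations and relate them to the formulation in~\cite{bh21}. We use a quantitative form of Martin's invexity for constrained problems~\cite{martin}.

\begin{definition}[Invex function on a polytope]\label{def:invex}
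A differentiable function $f$ is $K$-invex on $C$ if there is a kernel $\eta$ such that, for all $t_1,t_2\in C$,
\[
f(t_1)-f(t_2)\ge\eta(t_1,t_2)^\T\nabla f(t_2)\qquad\text{and}\qquad t_2+\eta(t_1,t_2)/K\in C.
\]
\end{definition}

Convex functions are $1$-invex, and every KKT point of a $K$-invex function is a global minimizer. The kernel has to be a feasible direction for the notion to have content. Otherwise any objective would become invex on adding to it a dummy variable ranging over $[0,1]$, because its gradient would then never vanish.

For quadratics, Definition~\ref{def:invex} says no more than that KKT points are optimal. The next lemma is an error bound in the spirit of~\cite{lt}. Proofs not given in the main text are in the supplementary material.

\begin{lemma}\label{lem:kernel}
Let $q$ be a rational quadratic all of whose KKT points on $[0,1]^d$ are global minimizers. Then $q$ is $K$-invex for an efficiently computable $K\le2^{\poly}$. The kernel is $\eta(t_1,t_2)=K(v(t_2)-t_2)$, where $v_i(t)=1$ if $\partial_iq(t)<0$ and $v_i(t)=0$ otherwise.
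\end{lemma}

We call such a quadratic \emph{invex}.

\begin{definition}[Invex relaxation]\label{def:relax}
A search problem has an invex relaxation if there are two polynomial-time algorithms as follows. The first maps an instance to $C$, $f$ and a Lipschitz constant as in Fact~\ref{fact:kkt}, and to rationals $K,\delta>0$, such that $f$ is $K$-invex on $C$. The second recovers a solution from any rational $t\in C$ with $f(t)\le\min_Cf+\delta$.
\end{definition}

\paragraph{The Fair LASSO.} The Combinatorial Fair LASSO of~\cite{bh21} is
\begin{equation}\label{eq:fair}
\min_{w,\ z\in\{-1,1\}^n}\ \tfrac1n\|Xw+\gamma z-y\|_2^2+\lambda\|w\|_1 .
\end{equation}
Its relaxation in~\cite{bh21} uses a positive semidefinite matrix $Z$ with unit diagonal. The objective depends on $Z$ only through its first column $(1,z)$, and $z$ ranges over all of $[-1,1]^n$. The relaxation is therefore
\begin{equation}\label{eq:relaxed}
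\min_{w,\ z\in[-1,1]^n}\ \tfrac1n\|Xw-y\|_2^2+\tfrac{2\gamma}{n}z^\T(Xw-y)+\gamma^2+\lambda\|w\|_1 .
\end{equation}
After splitting $w$ into bounded positive and negative parts, this is a quadratic program over a box. Our theorem shows that this format is universal.

The kernel given in~\cite{bh21} need not be a feasible direction, and \eqref{eq:relaxed} can have spurious KKT points. Take $X=(1,1,1)^\T$, $y=(1,1,-1)^\T$, $\gamma=1$ and $\lambda=1/3$. Then $w=7/6$, $z=-\mathbf 1$ is a KKT point of positive value, while $w=0$, $z=y$ has value $0$. Corollary~\ref{cor:fair} gives a reason why no formulation should be expected to work for all data. We make no claim about the random designs studied in~\cite{bh21}.

\section{Our Theoretical Analysis}

\begin{theorem}[Characterization of Invex Relaxations]\label{thm:main}
For a search problem $\Pi$, the following are equivalent.
\begin{enumerate}[noitemsep,label=(\arabic*)]
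\item $\Pi$ is in CLS.
\item $\Pi$ has an invex relaxation.
\item An instance of $\Pi$ can be mapped in polynomial time to a quadratic $q\ge0$ on a cube $[0,1]^d$, with polynomially bounded integer coefficients, such that $q=0$ at every KKT point and a solution can be recovered in polynomial time from every rational point with $q<1$.
\end{enumerate}
\end{theorem}

\paragraph{Proof Sketch.} The substantial implication is (1)$\Rightarrow$(3), and it suffices to prove it for EOPL. We fix an EOPL instance. All objects below are constructed from it in polynomial time.
\begin{itemize}[noitemsep]
\item In Subsection~\ref{sub:collapse}, we collapse a five-dimensional grid onto a set of cells that all name solutions.
\item In Subsection~\ref{sub:smooth}, we turn the collapse into a smooth function with no critical points away from that set.
\item In Subsection~\ref{sub:robust}, we encode the grid in a high-dimensional cube, so that solutions can be detected at low accuracy.
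\item In Subsection~\ref{sub:qp}, we simulate the resulting functions by quadratics.
\item In Subsection~\ref{sub:verify}, we check that all KKT points have value zero.
\end{itemize}

\subsection{Collapsing a Grid onto the Solutions}\label{sub:collapse}

Let $D=[0,2N-2]^2\times[0,2]^2\times[0,2N-2]$. Two points of $\Z^5$ are \emph{neighbors} if their $\ell_1$-distance is one.

\begin{lemma}\label{lem:collapse}
There is a polynomial-time computable $h:\Z^5\to\{0,\dots,H\}$, with $1\le H\le2^{\poly}$, such that:
\begin{enumerate}[noitemsep,label=(H\arabic*)]
\item If neighbors $c,c'$ differ in coordinate $i$ and $c_i$ is even, then $h(c)\le h(c')$.
\item Each $c\in D$ with $h(c)>0$ has exactly one neighbor with the same value. This neighbor, its partner, lies in $D$.
\item If $h(c)=0$, then $c\in D$, and $c_1/2$ or $c_5/2$ solves the EOPL instance.
\end{enumerate}
\end{lemma}

\begin{proof}
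We use a computational version of the collapses of discrete Morse theory~\cite{forman}. A \emph{cell} is a product of integer points and unit intervals with integer endpoints. A \emph{complex} is a set of cells closed under taking faces, and we identify a box with the complex of its cells. We write $\sigma\prec\sigma'$ if $\sigma$ is a facet of $\sigma'$.

A \emph{schedule} on a set $A$ of cells assigns positive integers to them so that $h(\sigma)\le h(\sigma')$ whenever $\sigma\prec\sigma'$ in $A$, and each cell lies in exactly one such pair with equality. Both $h$ and membership in $A$ must be computable in polynomial time. For complexes $B'\subseteq B$, write $B\searrow B'$ if $B\setminus B'$ has a schedule. We use three rules.
\begin{itemize}
\item \emph{Forests.} Suppose that $A$ consists of some vertices and, for each of them, an edge to a parent. Suppose that a positive integer $p(v)$ strictly decreases from $v$ to its parent whenever the parent is in $A$. Giving both $v$ and its edge the value $p(v)$ yields a schedule.
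\item \emph{Fibers.} Suppose that $A=\bigcup_\alpha\{\alpha\}\times A_\alpha$ over distinct cells $\alpha$, and that the $A_\alpha$ have uniformly computable schedules $h_\alpha<R$. Then $h(\alpha\times\beta)=R\dim\alpha+h_\alpha(\beta)$ is a schedule, since it strictly increases on every pair $\sigma\prec\sigma'$ in different fibers. The order of the factors is immaterial.
\item \emph{Composition.} If $B\searrow B'\searrow B''$, then $B\searrow B''$. To see this, raise the first schedule above all values of the second. No cell of $B'$ has a facet outside $B'$, so the result is a schedule.
\end{itemize}
In particular, a box collapses to any of its vertices, one coordinate at a time.

\emph{Drawing the paths.} Let $G=[0,N-1]^2\times[0,1]$, and place node $a$ at $\bar a=(a,a,0)$. Draw the arc $a\to b$ as the lattice path
\[
(a,a,0)\to(a,b,0)\to(a,b,1)\to(b,b,1)\to(b,b,0),
\]
which has length at most $2N$. Each of its vertices except the last has the form $(a,*,0)$ or $(*,b,1)$, and so determines the arc. The union $L$ of these routes therefore consists of disjoint paths, and membership in $L$ is decidable in polynomial time. Give the vertex $j$ steps after $\bar a$ and before $\bar b$ the potential $2NP(a)+j$, and give $\bar b$ the potential $2NP(b)$. This increases along the paths. By the forest rule, $L$ collapses to its sources, and it also collapses to its sinks.

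\emph{Isolating the saddles.} Let $X=G\times[0,1]$. For a source $a$, let $r_a$ be the single edge $\bar a\times[0,1]$. Let $U$ be the set of sources other than $0$, and define
\[
W=(G\times\{0\})\cup\{r_0\}\cup(L\times\{1\}),\qquad S=\{(\bar b,1): b\text{ is a sink}\}.
\]
The fiber rule gives
\begin{equation}\label{eq:c1}
X\searrow(G\times\{0\})\cup(L\times[0,1])\searrow W\cup\{r_a:a\in U\}.
\end{equation}
The first step collapses $[0,1]$ to $0$ over every cell outside $L$. The second collapses $L$ to its sources over the single cell $[0,1]$. We also have
\begin{equation}\label{eq:c2}
W\searrow S,
\end{equation}
by collapsing $G\times\{0\}$ to $(\bar0,0)$, removing that vertex together with $r_0$, and collapsing $L\times\{1\}$ to its sinks.

\emph{Remembering a saddle.} Let $Y=[0,N-1]$, and define the complex
\[
M=(S\times Y)\ \cup\ \bigcup_{a\in U}\big(W\cup\{r_a\}\big)\times\{a\}.
\]
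Then
\[
X\times Y\ \searrow\ \big(W\cup\{r_a:a\in U\}\big)\times Y\ \searrow\ (W\times Y)\cup\{r_a\times\{a\}:a\in U\}\ \searrow\ M .
\]
The first step applies \eqref{eq:c1} over every cell of $Y$. The second collapses $Y$ to the vertex $a$ over each edge $r_a$ with $a\in U$. The third applies \eqref{eq:c2} over every cell of $Y$ other than the vertices in $U$. In every cell of $M$, the first coordinate is a sink or the fifth coordinate is in $U$.

Finally, identify each cell with twice its center. The cells of $X\times Y$ become $D\cap\Z^5$. Pairs $\sigma\prec\sigma'$ become neighbors, with $\sigma$ even in the coordinate where they differ. Let $h$ be zero on $M$, the schedule on the rest of $D$, and a larger constant $H$ outside $D$. Properties (H1)--(H3) follow because $M$ and $X\times Y$ are complexes.
\end{proof}

\subsection{Smoothing the Collapse}\label{sub:smooth}

Define
\[
\rho(t)=2t_+^2-4(t-\tfrac12)_+^2+2(t-1)_+^2,\qquad \Phi(y)=\prod_{i=1}^5\big(\rho(y_i+1)-\rho(y_i)\big).
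\]
The function $\rho$ is continuously differentiable, equals $0$ for $t\le0$, and equals $1$ for $t\ge1$. The functions $\Phi(x-c)$, $c\in\Z^5$, form a partition of unity, and $\Phi(y)$ vanishes unless $\|y\|_\infty<1$.

Write a pair of partners as $(c^0,c^1)$, where $c^0$ is even in the coordinate in which they differ. For both members $c$ of the pair, put $\ell_c(x)=(c^0-c^1)^\T(x-c^1)$. Put $\ell_c=0$ for all other $c$. Let
\begin{align*}
f_0(x)&=1024\sum_c h(c)\Phi(x-c), & f_1(x)&=\sum_c\ell_c(x)\Phi(x-c),\\
\mu(x)&=1024\sum_c\min(h(c),1)\Phi(x-c), & f&=f_0+\lambda_1f_1+K_1\,\pen,
\end{align*}
where $\pen(x)$ is the squared Euclidean distance from $x$ to $D$.

\begin{lemma}\label{lem:smooth}
There are a dyadic constant $\lambda_1>0$, an integer $K_1\le2^{\poly}$ and $\epsilon_1\ge2^{-\poly}$ such that, for all $x\in\real^5$:
\begin{enumerate}[noitemsep,label=(\alph*)]
\item $\mu(x)\le f(x)+\frac12$. If $\mu(x)<32$, then $h(c)=0$ for each $c\in\Z^5$ with $\|x-c\|_\infty\le\frac12$.
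\item If $f(x)\ge\frac12$, there is a signed coordinate vector $v$ with $\partial_vf(x)\le-\epsilon_1$ and $\partial_v\pen(x)\le0$. If also $1\le\mu(x)<32$, then $v$ can be chosen so that in addition $\partial_v\mu(x)\le-\frac1{20}$.
\end{enumerate}
\end{lemma}

\subsection{Detecting Solutions at Low Accuracy}\label{sub:robust}

From now on, a \emph{smooth circuit} has polynomial size and constant depth, and its gates are affine maps with dyadic coefficients and the map $t\mapsto t_+^2$. Such gates compute $\rho$. They also compute products, since $t^2=t_+^2+(-t)_+^2$ and $4ab=(a+b)^2-(a-b)^2$. The circuit is \emph{tame} if its coefficients have logarithmically many bits.

Shrinking $D$ to a unit cube would make its cells exponentially small. We instead wind $D$ through a cube of polynomial dimension. This gives two functions. The function $g$ leads toward solutions from everywhere, and the tame function $s$ detects them. The two have a common descent direction throughout the transition range of $s$.

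\begin{lemma}\label{lem:robust}
There are smooth circuits $g$ and $s$ on a cube $[0,1]^k$, with $s$ tame, and numbers $\epsilon\ge2^{-\poly}$ and $\epsilon'\ge1/\poly$ in $(0,1]$, such that for all $u\in[0,1]^k$:
\begin{enumerate}[noitemsep,label=(\alph*)]
\item $s(u)\le g(u)+1$.
\item If $g(u)\ge4$, there is a feasible direction $v$ with $\|v\|_1\le1$ and $\partial_vg(u)\le-\epsilon$. If also $4\le s(u)\le30$, then $v$ can be chosen so that in addition $\partial_vs(u)\le-\epsilon'$.
\item If $u$ is rational and $s(u)\le30$, then a solution can be computed from $u$ in polynomial time.
\end{enumerate}
\end{lemma}

\subsection{From Circuits to Quadratic Programs}\label{sub:qp}

A \emph{network} $\net$ with input $u\in[0,1]^k$ is a sequence of gates $t_1,\dots,t_m$. Each $t_j$ is an affine function, with dyadic coefficients, of $u$ and of $(t_i)_+$ and $(t_i)_-$ for $i<j$. The output is $\net(u)=t_m$. The network is \emph{tame} if it has constant depth and its coefficients have logarithmically many bits.

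A \emph{$\xi$-gradient} of $\net$ at $u$ is any vector obtained from the chain rule by using slope $\theta_j$ for $(t_j)_+$ and slope $\theta_j-1$ for $(t_j)_-$. Here $\theta_j=1$ if $t_j(u)>\xi$, $\theta_j=0$ if $t_j(u)<-\xi$, and $\theta_j\in[0,1]$ is arbitrary otherwise.

\begin{lemma}\label{lem:net}
Given a smooth circuit $g$ and $\nu\ge2^{-\poly}$, one can construct a network $\net$ and $\xi\in[2^{-\poly},\frac12]$ such that, on $[0,1]^k$, we have $|\net-g|\le\nu$ and every $\xi$-gradient of $\net$ is within $\nu$ of $\nabla g$ in $\ell_\infty$-norm. If $g$ is tame and $\nu\ge1/\poly$, one can take $\net$ tame and $\xi\ge1/\poly$.
\end{lemma}

The next lemma adapts the backpropagation construction of~\cite{fghs24}. The feature that we need is that the quadratic vanishes exactly in the first alternative.

\begin{lemma}\label{lem:gadget}
Given a network $\net$ and $\xi\in[2^{-\poly},\frac12]$, one can construct $\delta>0$ and a quadratic $Q(u,w)$ on a unit cube with $Q(u,w)\ge\delta\,\net(u)_+^2$. Its coefficients are polynomially bounded and have a polynomially bounded common denominator. Whenever $w$ is a KKT point of $Q(u,\cdot)$, one of the following holds:
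\begin{enumerate}[noitemsep,label=(\roman*)]
\item $\net(u)\le0$, $Q(u,w)=0$ and $\nabla_uQ(u,w)=0$;
\item $\net(u)>-\xi$, and $\nabla_uQ(u,w)$ is a positive multiple of a $\xi$-gradient of $\net$ at $u$.
\end{enumerate}
If $\net$ is tame and $\xi\ge1/\poly$, then $\delta\ge1/\poly$.
\end{lemma}

\subsection{Verifying Invexity}\label{sub:verify}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(1)$\Rightarrow$(3). Take $g,s,\epsilon,\epsilon'$ from Lemma~\ref{lem:robust}. By Lemma~\ref{lem:net}, approximate $g$ by a network $\tilde g$ with $\nu=\epsilon/2$, and $s$ by a tame network $\tilde s$ with $\nu=\epsilon'/2$. Call the resulting tolerances $\xi_1$ and $\xi_2$. Apply Lemma~\ref{lem:gadget}, with these tolerances, to
\[
\net_1=\tilde g-6,\qquad \net_2=10-(20-\tilde s)_+=\min(\tilde s-10,\,10).
\]
Let $q(u,w_1,w_2)=Q_1(u,w_1)+Q_2(u,w_2)\ge0$. At a KKT point of $q$, each $w_i$ is a KKT point of $Q_i(u,\cdot)$.

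Suppose that $Q_1$ is in alternative (ii). Then $g(u)\ge5$, so Lemma~\ref{lem:robust}(b) gives a feasible direction $v$. Every $\xi_1$-gradient of $\net_1$ has inner product at most $-\epsilon/2$ with $v$, and hence $\partial_vQ_1<0$. We claim that $\partial_vQ_2\le0$. This is clear if $Q_2$ is in alternative (i). Otherwise $s(u)\ge9$, and there are two cases.
\begin{itemize}[noitemsep]
\item If $s(u)>30$, the gate $20-\tilde s$ is below $-\xi_2$, so every $\xi_2$-gradient of $\net_2$ is zero.
\item If $s(u)\le30$, every $\xi_2$-gradient of $\net_2$ is a nonnegative multiple of one of $\tilde s$. The latter has inner product at most $-\epsilon'/2$ with $v$.
\end{itemize}
Thus $\partial_vq<0$, which contradicts the KKT conditions.

So $Q_1$ is in alternative (i). Then $g(u)\le6.5$, which gives $s(u)\le7.5$ and $\net_2(u)\le-2$. Hence $Q_2$ is also in alternative (i), and $q=0$.

At any point with $s(u)>30$, we have $\net_2(u)=10$ and so $q\ge1/\poly$. Multiply $q$ by a polynomially bounded integer that clears denominators and makes this lower bound at least $1$. Now $q<1$ implies $s(u)\le30$, and Lemma~\ref{lem:robust}(c) gives a solution.

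(3)$\Rightarrow$(2). A global minimizer is a KKT point, so $\min q=0$. Apply Lemma~\ref{lem:kernel} and take $\delta=1/2$.

(2)$\Rightarrow$(1). Use Fact~\ref{fact:kkt} with tolerance $\delta/K$ to obtain $t\in C$. For a minimizer $t^*$, Definition~\ref{def:invex} gives $f(t^*)-f(t)\ge\eta(t^*,t)^\T\nabla f(t)\ge-\delta$. So $t$ yields a solution.
\end{proof}

\subsection{Consequences}

\begin{corollary}\label{cor:qp}
Given a quadratic $q$ with integer coefficients in unary, promised to be invex on $[0,1]^d$, each of the following tasks is CLS-complete:
\begin{enumerate}[noitemsep]
\item finding an exact minimizer;
\item finding $t$ with $q(t)<\min q+1$;
\item for any fixed $\epsilon>0$, finding $t$ with $q(t)-\min q\le d^{-\epsilon}(\max q-\min q)$.
\end{enumerate}
\end{corollary}
\begin{proof}
An exact KKT point solves all three tasks, so they are in CLS by Fact~\ref{fact:kkt}. Theorem~\ref{thm:main} shows that the first two are hard. For the third, add $R$ copies of the quadratic $q$ of Theorem~\ref{thm:main} in disjoint variables, where $R\le\poly$ and $R^\epsilon>\max q$. The sum is invex. The permitted error is below $R$, so some copy has value below $1$.
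\end{proof}

In particular, there is no fully polynomial approximation scheme for invex quadratic programs unless all of CLS is solvable in polynomial time, which is false under cryptographic assumptions~\cite{hy}. This is so even though Lemma~\ref{lem:kernel} supplies the kernel in closed form. Convex quadratic programs, by contrast, can be solved exactly in polynomial time~\cite{ktk}. Thus efficient methods for invex programs need further assumptions, such as those in~\cite{bsh}.

On the positive side, Theorem~\ref{thm:main} gives invex quadratic relaxations for simple stochastic games, for P-matrix linear complementarity and for mixed equilibria of congestion games, all of which are in CLS~\cite{dp}. It also converts any quadratic program over a cube into an invex one whose minimizers yield KKT points of the original.

\begin{corollary}\label{cor:fair}
If the problem of finding an optimal $z$ in \eqref{eq:fair} has an invex relaxation, then $\mathrm{NP}=\mathrm{coNP}$.
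\end{corollary}
\begin{proof}
We follow the argument of~\cite{mp}. The NP-complete Partition problem asks, for positive integers $a_1,\dots,a_n$, whether $a^\T z=0$ for some $z\in\{-1,1\}^n$. Let $X$ have columns $a_ne_i-a_ie_n$ for $i<n$, where the $e_i$ are the coordinate vectors. Take $y=0$, $\gamma=1$ and $\lambda=1/(2n^2\|a\|_2^2)$. If $a^\T z=0$, then $w_i=-z_i/a_n$ gives a value of at most $\lambda n$. If $a^\T z\ne0$, then $a^\T X=0$ shows that the value is at least $1/(n\|a\|_2^2)>\lambda n$. So an optimal $z$ decides Partition. By Theorem~\ref{thm:main}, finding it reduces to EOPL. A solution of the EOPL instance is then a short, checkable certificate for either answer.
\end{proof}

The programs that we construct have large sets of minimizers. We do not know whether CLS-hardness persists with a unique minimizer, or when the permitted error is a constant fraction of the range.

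\clearpage
\appendix
\begin{center}{\Large\textbf{Supplementary Material}}\end{center}

\section{Proof of Lemma~\ref{lem:kernel}}

Fix $u\in[0,1]^d$ and $v=v(u)$. Define the affine functions
\[
\alpha_i(t)=(1-2v_i)\,\partial_iq(t),\qquad \beta_i(t)=(1-2v_i)(t_i-v_i),
\]
and let $\Gamma(t)=\sum_i\alpha_i(t)\beta_i(t)=\nabla q(t)^\T(t-v)$. It suffices to show that $q(u)-\min q\le K\Gamma(u)$.

The point $u$ lies in the polytope $\{t\in[0,1]^d:\alpha_i(t)\ge0\ \forall i\}$, on which also $\beta_i\ge0$. By Carath\'eodory's theorem, $u$ is a convex combination of its vertices in which some vertex $\bar u$ has weight at least $1/(d+1)$. Hence $\alpha_i(\bar u)\le(d+1)\alpha_i(u)$ and $\beta_i(\bar u)\le(d+1)\beta_i(u)$.

If $\Gamma(\bar u)>0$, then $\Gamma(\bar u)\ge2^{-\poly}$, because $\bar u$ has polynomial bit length. So $\Gamma(u)\ge2^{-\poly}$, while $q(u)-\min q\le2^{\poly}$. If $\Gamma(\bar u)=0$, then $\bar u$ is a KKT point and hence a minimizer. Since $q$ is quadratic,
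\[
q(u)-q(\bar u)=\tfrac12\sum_i\big(\alpha_i(u)+\alpha_i(\bar u)\big)\big(\beta_i(u)-\beta_i(\bar u)\big)\le\tfrac{d+2}{2}\,\Gamma(u).
\]
Both bounds depend only on the size of $q$. \qed

\section{Proof of Lemma~\ref{lem:smooth}}

All norms here are $\ell_\infty$-norms. There is an absolute integer $C$ that bounds $|f_1|$, $\|\nabla f_1\|$ and the Lipschitz constant of $\nabla f_1$, and such that $CH$ bounds $\|\nabla f_0\|$ and the Lipschitz constant of $\nabla f_0$. Choose a power of two $\lambda_1$ with $\lambda_1C\le1/160$, and put
\[
K_1=90C^2H^2,\qquad r_0=\lambda_1/(4CH),\qquad \epsilon_1=r_0/2,\qquad F=f_0+\lambda_1f_1 .
\]
Write $x=c+y$ with $c\in\Z^5$ and $\|y\|\le\frac12$. Part (a) follows from $\mu\le f_0\le f+\lambda_1C$ and $\Phi(y)\ge1/32$.

For part (b), let $\omega_1,\dots,\omega_5$ be independent, with $\omega_i=\mathrm{sign}(y_i)$ with probability $2y_i^2\le\frac12$ and $\omega_i=0$ otherwise. Then $f_0(x)=1024\,\mathbb E\,h(c+\omega)$. Let $\Delta_i$ be the change in $1024\,h(c+\omega)$ when $\omega_i$ is switched from $0$ to $\mathrm{sign}(y_i)$. By (H1), we always have $\Delta_i\ge0$ if $c_i$ is even, and $\Delta_i\le0$ if $c_i$ is odd. Therefore
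\begin{equation}\label{eq:der}
\partial_if_0(x)=4y_i\,\mathbb E\Delta_i,\qquad |\partial_if_0(x)|=4|y_i|\,\mathbb E|\Delta_i| .
\end{equation}
The same formulas hold for $\mu$, with $\min(h,1)$ in place of $h$. In particular, $\partial_i\mu$ lies between $0$ and $\partial_if_0$.

Suppose that $c\in D$ and that $x_i$ lies outside the $i$-th side of $D$. Then $c_i$ is an even endpoint of that side, $y_i$ points outward, and $y_i\partial_if_0\ge0$. So when $c\in D$, a coordinate direction with $\partial_vf_0<0$ has $\partial_v\pen\le0$, and hence $\partial_vf\le\partial_vF$.

\paragraph{Case 1: $h(c)=0$ and $f_0(x)\ge\frac14$.} Switch on the coordinates of $\omega$ in order. The event that $\omega_j=0$ for all $j>i$ has probability at least $1/16$. So
\[
f_0(x)\le\sum_i2y_i^2\,\mathbb E\big[\,|\Delta_i|\ \big|\ \omega_j=0\ \forall j>i\,\big]\le\sum_i32y_i^2\,\mathbb E|\Delta_i|\le20\,\|\nabla f_0(x)\|.
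\]
Likewise $\mu(x)\le20\|\nabla\mu(x)\|$. If $\mu(x)\ge1$, we obtain $v$ with $\partial_vf_0\le\partial_v\mu\le-1/20$. Otherwise we obtain $v$ with $\partial_vf_0\le-1/80$. In both cases $\partial_vf\le-1/160$.

\paragraph{Case 2: $c\in D$ and $h(c)>0$.} Here $\mu(x)\ge32$. Let $(c^0,c^1)$ be the pair containing $c$, and put $b=c^0-c^1$. Let $\bar x$ be the Euclidean projection of $x$ onto the segment $[c^0,c^1]$, and put $r=\|x-\bar x\|$. At $\bar x$, the sum $\Phi(\cdot-c^0)+\Phi(\cdot-c^1)$ has value one and gradient zero. All other translates of $\Phi$ vanish there together with their gradients. Thus $\nabla f_0(\bar x)=0$ and $\nabla f_1(\bar x)=b$.

If $r\le r_0$, take $v=-b$. Then $\partial_vF(x)\le-\lambda_1+2CHr\le-\lambda_1/2$. If $x$ is outside $D$ in the coordinate of $b$, then $c=c^0$ and $v$ points toward $c^1\in D$. So $\partial_v\pen\le0$.

If $r>r_0$, choose $i$ with $|x_i-\bar x_i|=r$. Then $|y_i|=r$, and the neighbor of $c$ in the direction of $y_i$ is not its partner. By (H2), $|\Delta_i|\ge1024$ when the other coordinates of $\omega$ vanish. So \eqref{eq:der} gives a direction $v$ along coordinate $i$ with $\partial_vf_0\le-r$. This direction points toward the even end of the unit interval containing $x_i$. If $i$ is the coordinate of $b$, then $x_i$ lies beyond one end of the segment, and at either end this means $v=-b$. Otherwise $v^\T b=0$. Hence $\partial_vf_1(x)\le Cr$ and $\partial_vf\le-r/2\le-\epsilon_1$.

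\paragraph{Case 3: $c\notin D$, or $h(c)=0$ and $f_0(x)<\frac14$.} In the first situation $\mu(x)\ge32$ and $\pen(x)\ge\frac14$. In the second $\mu(x)<1$, and $f(x)\ge\frac12$ forces $K_1\pen(x)\ge\frac18$. In both, some coordinate lies outside its side of $D$ by at least $(40K_1)^{-1/2}$. Moving it inward gives $\partial_vf\le2CH-\sqrt{K_1/10}=-CH$. \qed

\section{Proof of Lemma~\ref{lem:robust}}

We work on $[-2,2]^k$. Rescaling to the unit cube only multiplies derivatives by four.

The variables $u$ consist of five inputs $t_1,\dots,t_5$ and gate variables $u_1,\dots,u_m$. Each $u_j$ has a target $G_j$, which is a tame smooth circuit in the inputs and the earlier gate variables, with values in $[-2,2]$. Put $e_j=u_j-G_j$. The change of coordinates $u\mapsto(t,e)$ is triangular, so it is a $C^1$ diffeomorphism. For a sufficiently small absolute constant $\tau$, a power of two, put
\[
V=64\,\tau^{-4}\sum_je_j^2 .
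\]
We call $\{V\le64\}$ the \emph{tube}. On it, $\|e\|_2\le\tau^2$.

\paragraph{Step 1: a piecewise polynomial angle.} Let $\sg(t)=2\rho(\frac12+\frac58t)-1$. This function is odd, has positive derivative on $(-\frac45,\frac45)$, and equals $\pm1$ elsewhere. Define
\[
\vartheta(a+\im b)=\tfrac12\big[\sg(b)+\sg(2b)(1-\sg(a))\big].
\]
Let $\zeta=a+\im b$ lie in the annulus $\big||\zeta|-1\big|\le0.01$, with $a,b\ge-\frac12$. If $a<\frac45$ then $b>\frac12$, and the same holds with $a$ and $b$ exchanged. So
\[
\vartheta(\zeta)=\tfrac12\big[1+\sg(b)-\sg(a)\big]=1+\vartheta(-\im\zeta).
\]
Consequently there is a well-defined $C^1$ function $\Theta$ of a point $\zeta$ of the annulus and a real choice $\alpha$ of its argument, given by
\[
\Theta=c+\vartheta(\im^{-c}\zeta)\quad\text{for any $c\in\Z$ with $|\alpha-c\pi/2|<\pi$ and $\mathrm{Re}(\im^{-c}\zeta)\ge-\tfrac12$}.
\]
We have $\Theta=c$ when $\alpha=c\pi/2$. In the closed first quadrant, $2\,\partial\Theta/\partial\alpha=a\,\sg'(b)+b\,\sg'(a)>0$. By symmetry and compactness, $\partial\Theta/\partial\alpha$ is bounded below by a positive absolute constant, and $\nabla\Theta$ is bounded.

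\paragraph{Step 2: winding the coordinates.} Let $n$ be least with $\tau2^n\ge2N$. For each of the five inputs $t$, put $\zeta_0=1+\im\tau t$, and introduce complex gate variables $\zeta_1,\dots,\zeta_n$, each a pair of real variables. The target of $\zeta_j$ is $\zeta_{j-1}^2(2-|\zeta_{j-1}|^2)$, with its real and imaginary parts passed through
\[
a\mapsto a-(a-\tfrac32)_+^2+(a-2)_+^2+(-a-\tfrac32)_+^2-(-a-2)_+^2 .
\]
This map is the identity on $[-\frac32,\frac32]$ and takes values in $[-2,2]$.

Since $r^2(2-r^2)=1-(1-r^2)^2$, induction shows that $r_j=|\zeta_j|$ satisfies $|r_j-1|\le6\tau^2$ on the tube. The arguments can be chosen so that $\alpha_0=\arctan(\tau t)$ and $|\alpha_j-2\alpha_{j-1}|\le2\tau^2$. Summing a geometric series gives
\begin{equation}\label{eq:shadow}
|\alpha_{n-j}-2^{-j}\alpha_n|\le2\tau^2\qquad(0\le j\le n).
\end{equation}
Let $x$ be the value of $\Theta$ at $\zeta_n$ with argument $\alpha_n$. We have $|x-2\alpha_n/\pi|\le1$. So \eqref{eq:shadow} gives $|x|<2^n$, and
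\begin{equation}\label{eq:ends}
x\ge2N-1\ \text{ at } t=2,\qquad x\le-(2N-1)\ \text{ at } t=-2 .
\end{equation}

We next bound velocities. Along a curve in the tube, let $A=\max_j|\dot\alpha_j|$, $B=\max_j|\dot r_j|$ and $E=|\dot x|+\|\dot e\|_\infty$. In polar coordinates, the step $\zeta_{j-1}\mapsto\zeta_j$ is smooth, and its Jacobian at radius one and zero error is $\mathrm{diag}(0,2)$. Also $|\dot r_0|=O(\tau)|\dot\alpha_0|$. Therefore, with absolute constants,
\[
B\le O(\tau)(A+B)+O(E),\quad |\dot\alpha_n|\le O(E+B),\quad |\dot\alpha_{j-1}|\le\tfrac12A+O(\tau)(A+B)+O(E).
\]
For small $\tau$, these imply $A+B=O(E)$, and then $|\dot t|=O(E/\tau)$. In particular, $\partial x/\partial t$ at fixed $e$ never vanishes. By \eqref{eq:ends}, it is positive. Doing this for all five inputs gives $x\in\real^5$, and $(x,e)$ is a $C^1$ coordinate system on the tube.

\paragraph{Step 3: reading a lattice point.} Consider one coordinate and a residue $r\in\{0,1,2,3\}$, and suppose that $\mathrm{Re}(\im^{-r}\zeta_n)>-\frac14$. Then there is a unique $c\equiv r\pmod4$ with $|\alpha_n-c\pi/2|\le\pi/2+0.26$. It is determined by the binary digits $b_0,\dots,b_{n+1}$ of $c\bmod2^{n+2}$. The residue gives $b_0$ and $b_1$. We read the other digits in increasing order, as in phase estimation~\cite{kitaev}.

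By \eqref{eq:shadow}, for $1\le j\le n$ the angle $\alpha_{n-j}$ differs modulo $2\pi$ from $\pi b_{j+1}+\frac\pi2b_j+\frac\pi4b_{j-1}$ by at most
\[
\big(\tfrac\pi4-2^{-j-1}\pi\big)+2^{-j}\big(\tfrac\pi2+0.26\big)+2\tau^2<1 .
\]
Since $0.99\cos1>\frac12$, we obtain the exact formula
\begin{equation}\label{eq:bit}
b_{j+1}=\rho\Big(\tfrac12-\mathrm{Re}\big[\zeta_{n-j}(1-b_j-\im b_j)(1-\im b_{j-1})\big]\Big).
\end{equation}

For every $r\in\{0,1,2,3\}^5$, we add a \emph{register} of gate variables. Put $a_l=\mathrm{Re}(\im^{-r_l}\zeta_n^{(l)})$ and $y_l=\vartheta(\im^{-r_l}\zeta_n^{(l)})$, where $l$ indexes the five coordinates. The register is \emph{open} if all $a_l>-\frac14$. It then determines a point $c\in\Z^5$, and $y=x-c$. The register computes the digits of $c$ by \eqref{eq:bit}. It then computes the digits of $h(c)$ and of the coefficients of $\ell_c$ by NAND gates $(b,b')\mapsto1-bb'$. Number these operations $1,\dots,J-1$, where $J\le\poly$, and define
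\[
\chi_j=\prod_{l=1}^5\rho\big(J(4a_l+1)-j+1\big),\qquad 1\le j\le J .
\]
If $\chi_j>0$, then the register is open and $\chi_i=1$ for all $i<j$. If all $a_l\ge0$, then $\chi_J=1$.

The target of the $j$-th register variable is $\chi_j$ times the $j$-th operation, where each earlier register variable $b$ is read as $\rho(2b-\frac12)$. This reading rounds exactly when $b$ is within $\frac14$ of $0$ or $1$. By induction, on the tube the $j$-th variable equals
\[
\chi_j\cdot(\text{the correct bit for }c)+(\text{its own error}),
\]
where the product is zero if the register is not open. The point $c$ is locally constant while the register is open. Together with Step 2, this gives
\begin{equation}\label{eq:speed}
\|\dot u\|_1\le P_0\big(\|\dot x\|_\infty+\|\dot e\|_\infty\big)\quad\text{on the tube, for some }P_0\le\poly .
\end{equation}
On the tube, all gate variables lie strictly inside $[-2,2]$.

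\paragraph{Step 4: the circuits.} Define
\begin{align*}
\hat\mu&=1024\sum_r\chi_J\,\Phi(y)\min(h(c),1),\\
\hat f&=\sum_r\chi_J\,\Phi(y)\big[1024\,h(c)+\lambda_1\ell_c(c+y)+K_1\pen(c+y)\big].
\end{align*}
In the summand for $r$, all data about $c$ are assembled from the rounded variables of register $r$, which we take to include the bit $\min(h(c),1)$. Both expressions are smooth circuits. The circuit $\hat\mu$ is tame and nonnegative everywhere.

On the tube, $\hat\mu=\mu(x)$ and $\hat f=f(x)$. Indeed, if $\chi_J>0$ then the data are correct and $y=x-c$. Moreover, some $c\equiv r\pmod 4$ has $\|x-c\|_\infty<1$ exactly when all $a_l>0$, and then $\chi_J=1$. For a large integer $K_2\le2^{\poly}$, set
\[
s=V+\hat\mu,\qquad g=V+K_2(V-32)_+^2+\hat f .
\]

\paragraph{Step 5: points with $V\ge33$.} Here $s>30$. Let $B_0\ge1$ be a polynomial bound on all partial derivatives of the targets, and choose $j$ maximizing $(4B_0)^j|e_j|$. Then $|e_j|\ge2^{-\poly}$ and $B_0\sum_{i>j}|e_i|\le|e_j|/3$. Moving $u_j$ alone toward its target is feasible, and it decreases $\sum_ie_i^2$ at rate at least $|e_j|$. On the whole cube, $\hat\mu$, $|\hat f|$ and $\|\nabla\hat f\|_\infty$ are at most $2^{\poly}$. So a large enough $K_2$ gives both $\partial_vg\le-1$ and $s\le g$.

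\paragraph{Step 6: points with $V<33$.} Part (a) follows from Lemma~\ref{lem:smooth}(a). For part (c), $s\le30$ implies $\mu(x)<32$, so a lattice point $c$ nearest to $x$ has $h(c)=0$. Rounding the variables of its register gives $c$, and (H3) gives a solution. We find it by trying all $4^5$ registers.

For part (b), let $g\ge4$. Suppose first that $\mu(x)\ge1$ or $V\le2$. In either case $f(x)\ge\frac12$. Keep $e$ fixed and move $x$ in the direction given by Lemma~\ref{lem:smooth}(b). This is feasible by \eqref{eq:ends}, because the direction does not increase $\pen$ and $x_l$ increases with $t_l$. It decreases $g$ at rate at least $\epsilon_1$. If $4\le s\le30$, then $1\le\mu(x)\le30$, so the direction can be chosen to also decrease $s$ at rate at least $1/20$.

Now suppose that $\mu(x)<1$ and $V>2$. Then $x$ is within $\ell_\infty$-distance $\frac12$ of $D$, so all inputs are interior by \eqref{eq:ends}. Keep $x$ fixed and take $\dot e=-e$. This decreases both $g$ and $s$ at rate at least $2V>4$.

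In both cases, \eqref{eq:speed} lets us normalize the direction by dividing it by $P_0$. This proves (b) with $\epsilon=\epsilon_1/P_0$ and $\epsilon'=1/(20P_0)$. \qed

\section{Proof of Lemma~\ref{lem:net}}

Choose a power of two $R$ that bounds the gate values, their gradients, and the sum of the absolute coefficients of each gate. The depth is constant, so $R\le2^{\poly}$, and $R\le\poly$ in the tame case. Affine gates are simulated exactly through $t=t_+-t_-$, whose slope is one for every $\theta$.

Suppose that we replace $t_+^2$ by a network whose value and $\xi$-derivatives are accurate to within $\nu_0$ on $[-2R,2R]$. By the chain rule, each layer turns an error bound $E\le1$ on values and gradients into the bound $O(R)(E+\nu_0)$. So $\nu_0=\nu/R^{O(1)}$ suffices. It remains to construct the replacement.

In the tame case, use $2\beta\sum_{j=0}^{2R/\beta}(t-j\beta)_+$, where $\beta$ is a power of two. Its $\xi$-derivatives are within $2\beta+2\xi$ of $2t_+$, and its value is within $4\beta R$ of $t_+^2$. Inverse-polynomial $\beta$ and $\xi$ suffice, and the depth is constant.

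In general we use the sawtooth expansion of~\cite{yar}. After scaling, assume $|t|\le1$. Put $s_0=t_+$ and $s_{j+1}=|2s_j-1|$, so that $s_j\in[0,1]$ and $s_j^2=s_j-\frac14+\frac14s_{j+1}^2$. Then
\[
S=\sum_{j<l}4^{-j}\big(s_j-\tfrac14\big)
\]
is within $4^{-l}$ of $t_+^2$. Let dots denote $\xi$-derivatives. We have $\dot s_{j+1}=2\sigma_j\dot s_j$, where $|\sigma_j|\le1$ and $|\sigma_js_{j+1}-(2s_j-1)|\le2\xi$. Hence $|\dot s_j|\le2^j$ and
\[
\big|\,2s_j\dot s_j-\dot s_j-\tfrac14\cdot2s_{j+1}\dot s_{j+1}\big|\le2^{j+1}\xi .
\]
Multiply by $4^{-j}$ and sum over $j<l$. Since $|2s_0\dot s_0-2t_+|\le2\xi$, this gives $|\dot S-2t_+|\le2^{1-l}+6\xi$. So it suffices to take $l\le\poly$ and $\xi\ge2^{-\poly}$. \qed

\section{Proof of Lemma~\ref{lem:gadget}}

\paragraph{Normalization.} Let $T_j(u,p,p')$ be the affine form of gate $j$, with variables $p_i,p'_i\in[0,1]$ in place of $(t_i)_+,(t_i)_-$. We arrange that $|T_j|\le\frac34$ on the whole cube, and that all coefficients have absolute value at most $\frac12$ and a polynomially bounded common denominator.

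Scale each gate of depth $l\ge1$ by $\Lambda^{-l}$, where $\Lambda$ is a large power of two. This divides every coefficient by at least $\Lambda$. For a tame network, a polynomial $\Lambda$ completes the normalization.

For a general network, let $M\ge4$ be a polynomially bounded power of two that is at least twice the number of terms in any gate. Take $\Lambda$ so large that every term $\alpha z$ has $M|\alpha|<\frac12$. Compute $M|\alpha|z$ from the binary digits $b$ of $M|\alpha|$, using a chain of gates $t'=\frac12(t_+-t_-)+\frac14bz$. Then add the results with coefficients $\pm1/M$. The new gates are used only through $t_+-t_-$, so their slopes do not affect gradients.

In both cases, we divide $\xi$ by the largest scaling factor. It then suffices to prove the lemma for the normalized network. Let it have $m$ gates and depth $\Delta$, and put $A=(2m)^\Delta$.

\paragraph{The quadratic.} Choose the least $l\ge1$ for which $\delta_0=1/\sum_{i=1}^l4^i$ is at most $\xi/(18A^2)$. In the tame case, $\delta_0\ge1/\poly$. Put $e_j=T_j-p_j+p'_j$, and define
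\[
Q=\tfrac12\sum_je_j^2+\sum_jp_jp'_j+\tfrac12\delta_0\,p_m^2 .
\]
We first show how to eliminate the small coefficient $\delta_0$. Replace the last term by $\frac12\sum_{i=1}^lr_i^2$, where $r_i=v_{i-1}/2-v_i$, $v_0=p_m$, $v_l=0$, and $v_1,\dots,v_{l-1}\in[0,1]$ are new variables. Since $\sum_i2^ir_i=p_m$, the new term is at least $\frac12\delta_0p_m^2$. Equality holds exactly when $r_i=2^i\delta_0p_m$, and the corresponding $v_i$ lie in $[0,1]$. By convexity in $v$, equality holds at every KKT point. There the derivative of the new term in $p_m$ is $r_1/2=\delta_0p_m$. The modified quadratic has coefficients of the required form, and it suffices to prove the other claims for $Q$.

We will use the following estimate, which is an induction on the depth. If all $p_j$ and $p'_j$ are within $\zeta$ of $(T_j)_+$ and $(T_j)_-$ respectively, then
\begin{equation}\label{eq:forward}
|T_j-t_j(u)|+\zeta\le A\zeta\quad\text{for all }j .
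\end{equation}

\paragraph{The lower bound.} We have $|p_j-(T_j)_+|\le|e_j|+\min(p_j,p'_j)\le3\sqrt Q$, and likewise for $p'_j$. By \eqref{eq:forward},
\[
\net(u)_+\le p_m+3A\sqrt Q\le2\sqrt{2Q/\delta_0}.
\]
Thus $Q\ge\frac{\delta_0}8\net(u)_+^2$.

\paragraph{KKT points.} Suppose that $(p,p')$ is a KKT point for fixed $u$. Put $\kappa=\delta_0p_m$, $a_m=\kappa$ and $b_m=0$. For $j<m$, put
\[
a_j=\sum_{i>j}e_i\frac{\partial T_i}{\partial p_j},\qquad b_j=\sum_{i>j}e_i\frac{\partial T_i}{\partial p'_j}.
\]
Then $\partial Q/\partial p_j=p_j-T_j+a_j$ and $\partial Q/\partial p'_j=p'_j+T_j+b_j$. If $|a_j|,|b_j|\le\frac14$, the KKT conditions and $|T_j|\le\frac34$ give
\[
p_j=(T_j-a_j)_+,\qquad p'_j=(-T_j-b_j)_+,\qquad e_j=\min(T_j,a_j)+\max(T_j,-b_j)-T_j .
\]
The last expression lies between $a_j$ and $-b_j$. So
\begin{equation}\label{eq:back}
e_j=\theta_ja_j+(\theta_j-1)b_j\quad\text{for some }\theta_j\in[0,1].
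\end{equation}
We can take $\theta_j=1$ if $T_j\ge\max(|a_j|,|b_j|)$, and $\theta_j=0$ if $T_j\le-\max(|a_j|,|b_j|)$. Induction backward through the layers now gives $|a_j|,|b_j|,|e_j|\le A\kappa\le\frac14$. Hence these formulas hold for every gate.

If $\kappa=0$, then all $a_j,b_j,e_j$ vanish and all gates are evaluated exactly. This is alternative (i).

If $\kappa>0$, then $p_m>0$, so $T_m>\kappa$ and $e_m=\kappa$. By \eqref{eq:forward}, $|T_j-t_j(u)|\le A^2\delta_0\le\xi/18$. Thus $\net(u)>-\xi$, and $\theta_j$ can be taken to be the true slope whenever $|t_j(u)|>\xi$. Equations \eqref{eq:back} for $j<m$ are the chain rule, run backward from $e_m=\kappa$ with slopes $\theta_j$. So $\nabla_uQ=\sum_je_j\nabla_uT_j$ is $\kappa$ times a $\xi$-gradient. This is alternative (ii). \qed

\end{document}
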